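# The Finite-Sample Price of Fragility in Learning LQG Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known limits for learning a Linear Quadratic Gaussian (LQG) controller from $N$ offline trajectories are asymptotic: the excess cost decays as $1/N$, and fragility only inflates the constant. We show that fragility changes the rate. Let $s(z)$ be the product of the smallest singular values of the control and estimation Rosenbrock matrices. For multivariable plants, stable or not, a detuned certainty-equivalent controller attains excess cost of order $\int d\omega/(1+Ns(e^{j\omega})^2)$. Neither the constants nor the burn-in depend on the margins of the optimal loop. A matching lower bound holds when the sensor gain is unknown and the sensitivity peak is not cancelled. A zero of $s$ of order $\kappa$ that the unknown parameter affects gives the minimax rate $N^{-1/(2\kappa)}$, and the slowest rate with $n$ states is exactly $N^{-1/(4n-4)}$. For Doyle's example with weight $\sigma$ the rate is $\min\{\sigma^{-3/2}/N,\,N^{-1/4}\}$. Finally, we give a stable, well-scaled plant that needs exponentially many short experiments but only one long one.

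## I. Introduction

An optimal LQG controller can have arbitrarily small stability margins [2]. Lee, Tsiamis, Matni, Morari and Lygeros [1] asked what this implies for learning. They proved a lower bound of order $\operatorname{tr}(H\,\mathsf{FI}^{-1})/N$, where $H$ is the Hessian of the cost and $\mathsf{FI}$ is the Fisher information, and they showed that $H$ diverges on classical fragile examples. Their bound applies after an instance-dependent burn-in. It therefore leaves open how much data a fragile problem needs for a given accuracy, and which algorithm to use. We answer both questions with bounds that hold uniformly as the margins vanish.

### A. Contributions

- We bound the excess cost by an explicit frequency integral of the open-loop data (Theorem 1). The weights and noise covariances may be singular.
- We prove a matching lower bound for fragile instances (Theorem 2). The minimax excess cost is then, up to constants, the integral of $\min\{1,\|S\|^2/N\}$, where $S$ is the sensitivity function of the optimal loop.
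- We find a hierarchy of slow minimax rates $N^{-1/(2\kappa)}$ (Theorem 3). The proof strengthens Doyle's observation: *every* controller within $\delta$ of optimal has margin $O(\delta^\kappa)$.
- For a family of stable plants, we determine the minimax excess cost over all power-limited adaptive experiments, up to absolute constants (Theorem 4). The length of the episodes decides between polynomial and exponential sample complexity.

### B. Related Work

*a) Complexity of learning to control.* Certainty equivalence has excess cost quadratic in the model error [3], and robust synthesis has a linear guarantee [4]. The constants in both results deteriorate with the margins of the optimal loop. Instance-specific lower bounds of order $1/N$ appear in [5], [6] for state feedback and in [1], the closest work, for output feedback. Bias-aware Cramér–Rao bounds are given in [7].

In the online setting, [8] gives regret lower bounds. Liu [9] classifies regret rates for positive definite input weights and noise covariances. Those slow rates come from vanishing information, whereas in Theorems 1–3 the parameter is always estimable at rate $N^{-1/2}$. Singular input weights are treated in [10] under $Q\succ0$, which excludes the zeros studied here. Earlier exponential lower bounds rely on weak controllability or on plants that are hard to stabilize [11], [12].

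*b) Robust control.* Trading optimality for margin is classical, through fictitious noise [13] or the filter of internal model control [14]. Our controller is of the second kind. What is new is the choice of filter and the proof that it is statistically optimal. Limitations due to boundary zeros are studied in [15], and the continuity of LQG design in Youla coordinates in [16]. We also use Jensen's inequality as in Bode-type integrals [17], standard analytic cut-off functions [18], and Le Cam's two-point method [19].

**Notation:** The symbol $\int$ denotes the average over the unit circle. For a transfer matrix $P$, $\|P\|$ is its pointwise spectral norm, $\|P\|_\infty$ is the supremum of this on the circle, and $\|P\|_2^2=\int\|P\|_F^2$, with inner product $\langle\cdot,\cdot\rangle$. Transfer matrices are real rational. Stable means proper with no poles in $|z|\ge1$. The set of stable, strictly proper $d_u\times d_y$ transfer matrices is $\mathcal Y$. The relations $\lesssim$, $\gtrsim$, $\asymp$ hold up to constants. Unless stated otherwise, constants depend only on the dimensions, the episode length, and the numbers $b$ and $\eta$ introduced below.

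## II. Problem formulation

Consider the system
$$x_{t+1}=Ax_t+Bu_t+B_dd_t,\qquad y_t=Cx_t+D_dd_t,\qquad \zeta_t=C_\zeta x_t+D_\zeta u_t,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$, and $d_t$ is standard white Gaussian noise. Here
$$B_d=[B_w\;\;0],\quad D_d=[0\;\;D_v],\quad C_\zeta=\begin{bmatrix}Q^{1/2}\\0\end{bmatrix},\quad D_\zeta=\begin{bmatrix}0\\R^{1/2}\end{bmatrix},$$
with $B_w,D_v$ square. The noise covariances are $\Sigma_w=B_wB_w^\top$ and $\Sigma_v=D_vD_v^\top$. Any of $Q,R,\Sigma_w,\Sigma_v\succeq0$ may be singular. The matrices $A,B,C,B_w,D_v$ are known functions of an unknown parameter $\theta$ in a compact set $\Theta$.

### A. Objective

As in [1], the learner returns a strictly proper, linear time-invariant controller $K$. Its cost $J(K,\theta)$ is the steady-state value of $\mathbb E\|\zeta_t\|^2=\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]$, and is infinite if $K$ is not internally stabilizing. The excess cost is
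$$\mathcal E(K,\theta)=J(K,\theta)-\inf_{K'}J(K',\theta).$$
The data consist of $N$ independent episodes. We ask:

> *How small can the excess cost be for a given $N$, however fragile the optimal loop is?*

A rare destabilizing output makes the expected cost infinite, so we work in probability. The *local minimax excess cost* $\mathcal M_N(\theta^\star)$ is the infimum of all $\delta$ for which some algorithm satisfies
$$\mathbb P_\theta\big(\mathcal E(K,\theta)\le\delta\big)\ge\tfrac34\quad\text{for all }\theta\in\Theta\text{ with }\|\theta-\theta^\star\|\le N^{-1/2}.$$

### B. Assumptions

Fix $b\ge2$.

**Assumption 1 (Stabilizability).** All system matrices have norm at most $b$ and are $b$-Lipschitz in $\theta$. For each $\theta$ there are gains $F,L$ of norm at most $b$ such that $\|(A+BF)^t\|$ and $\|(A-LC)^t\|$ are at most $b(1-1/b)^t$ for all $t\ge0$.

These gains need not be optimal, so the assumption places no restriction on the optimal loop.

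**Assumption 2 (Regular experiment).** The record of one episode is a zero-mean Gaussian vector whose covariance $\Gamma(\theta)$ satisfies $I/b\preceq\Gamma(\theta)\preceq bI$ and
$$\|\theta-\theta'\|/b\le\|\Gamma(\theta)-\Gamma(\theta')\|_F\le b\|\theta-\theta'\|.$$

For a linear exploration policy, the record consists of the outputs and the probing noise. Assumption 2 is then a uniform version of the condition $\mathsf{FI}\succ0$ in [1].

### C. The fragility integral

For $|z|=1$ define
$$s_c(z)=\sigma_{\min}\begin{bmatrix}zI-A&-B\\C_\zeta&D_\zeta\end{bmatrix},\qquad s_o(z)=\sigma_{\min}\begin{bmatrix}zI-A&-B_d\\C&D_d\end{bmatrix},\qquad s=s_cs_o.$$
Textbook $\mathcal H_2$ theory assumes $s>0$. Our bounds are stated in terms of
$$\Phi(\theta,\varepsilon)=\int\frac{\varepsilon^2}{\varepsilon^2+s^2}.$$
The function $s$ is bounded and Lipschitz in $(\theta,z)$. Hence, for $\lambda\ge1$ and $\|\theta'-\theta\|\le\varepsilon$,
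$$\Phi(\theta,\varepsilon)\le\Phi(\theta,\lambda\varepsilon)\le\lambda^2\Phi(\theta,\varepsilon),\qquad\Phi(\theta',\varepsilon)\asymp\Phi(\theta,\varepsilon).\tag{1}$$

If $s\not\equiv0$, the closed-loop maps of any minimizing sequence converge to that of a unique controller $K_\theta$ (Lemma 3). Under the textbook assumptions this is the LQG controller. In general it may leave closed-loop poles on the unit circle. We write $G=C(zI-A)^{-1}B$ and $S_K=(I-GK)^{-1}$. The optimal sensitivity function is $S=S_{K_\theta}$.

## III. Fundamental Limits

The upper bound needs no further assumptions.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $p\in(0,1/4]$. There are a constant $C_0$ and an algorithm with the following property. For every $N\ge C_0\log(1/p)$ and every $\theta\in\Theta$, with probability at least $1-p$,*
$$\mathcal E(K,\theta)\le C_0\log(1/p)\int\frac{1}{1+Ns^2}.$$

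The algorithm estimates $\theta$, computes the Youla parameter of the certainty-equivalent controller, and multiplies it by a scalar notch filter. The filter switches the parameter off at frequencies where the estimated $s$ is below the statistical error.

Lemma 3 shows that $\|S\|\lesssim1/s$ always holds. The lower bound concerns instances where this peak is attained.

**Definition 1.** For $\eta\in(0,1]$, an instance is *$\eta$-fragile* if $s\not\equiv0$, $\min s\le\eta/4$, and
$$\|G\|\le1/\eta\quad\text{and}\quad s\|S\|\ge\eta\qquad\text{almost everywhere on }\{s\le\eta/2\}.$$

For a single loop, $S$ is the ratio of the open-loop to the closed-loop characteristic polynomial. The condition then asks, in essence, that no pole of the plant or controller cancel the slow closed-loop poles. Some such condition is needed: if $Q=0$ and $A$ is stable, then $K=0$ is optimal whatever $s$ is. If $\min s>\eta/4$, Theorem 1 already gives the rate $1/N$.

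We say that *the sensor gain is unknown at $\theta^\star$* if, for every $\|\Delta\|\le1/b$, replacing $(C,D_v)$ by $(I+\Delta)(C,D_v)$ gives an instance of $\Theta$ within $b\|\Delta\|$ of $\theta^\star$.

**Theorem 2 (Matching lower bound).** *Let Assumptions 1 and 2 hold. Suppose that $\theta^\star$ is $\eta$-fragile and that the sensor gain is unknown at $\theta^\star$. Then, for all $N$ larger than a constant,*
$$\boxed{\;\mathcal M_N(\theta^\star)\;\asymp\;\int\frac1{1+Ns^2}\;\asymp\;\int\min\Big\{1,\frac{\|S\|^2}{N}\Big\}.\;}$$

**Remark 1 (Burn-in).** Once $N\ge(\min s)^{-2}$, the integral is of order $N^{-1}\int s^{-2}$. This is the regime of [1]. For smaller $N$, the learner pays a constant price at each frequency where $s\le N^{-1/2}$. None of the constants involve $\lambda_{\min}(R)$, $\lambda_{\min}(\Sigma_v)$ or the margins of $K_\theta$.

## IV. Computing the Rate

Fix an instance with $s\not\equiv0$. In this section, constants may depend on the instance. Near a zero $z_0$ on the circle, $s\asymp|z-z_0|^k$ for an integer $k$, which is the sum of the orders of $s_c$ and $s_o$ at $z_0$. Fragility in control and fragility in estimation thus compound when they occur at the same frequency.

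Let $\kappa$ be the largest such order. If $\kappa\ge1$, integrating near each zero gives
$$\Phi(\theta,N^{-1/2})\asymp N^{-1/(2\kappa)}.\tag{2}$$
The next result shows that this rate is unavoidable for any parameterization that affects the critical poles to first order.

**Theorem 3 (Slow rates).** *Let Assumptions 1 and 2 hold, and let $\kappa\ge1$ at $\theta^\star$. Suppose that $\Theta$ contains a segment $\theta^\star+t\xi$, $|t|\le t_0$, along which the system matrices are differentiable. Let $\dot G$ be the derivative of $G$ at $t=0$. Suppose that at some zero $z_0$ of order $\kappa$, which is not an eigenvalue of $A$,*
$$\ell=\lim_{z\to z_0}(1-z_0/z)^\kappa\operatorname{tr}\big[\dot GK_{\theta^\star}S\big](z)\ne0.$$
*If $\kappa=1$, suppose also that $\operatorname{Re}\ell\neq0$. Then:*

1. *There are $c>0$ and a sign $\varsigma$ such that, for all small $h>0$, no controller with $\mathcal E(K,\theta^\star)\le ch$ stabilizes $\theta^\star+\varsigma h^\kappa\xi$.*
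2. *$\mathcal M_N(\theta^\star)\asymp N^{-1/(2\kappa)}$ for all large $N$.*

**Proposition 1.** *If $(A,Q^{1/2})$ and $(A^\top,B_w^\top)$ are detectable, then $\kappa\le2n-2$.*

*Proof.* Suppose $s_c(z_0)=0$, with null vector $(x,u)$. Then $Q^{1/2}x=0$ and $R^{1/2}u=0$. Detectability forces $u\ne0$, so $R$ is singular. In any maximal minor of the matrix defining $s_c$, the coefficient of $z^n$ is either zero or a maximal minor of $D_\zeta$, which also vanishes. Some minor is not identically zero, and $s_c$ is at least a constant times its modulus. So $s_c$ vanishes to order at most $n-1$. The same holds for $s_o$. ∎

Under these detectability conditions, which are those of [1], no instance with $s\not\equiv0$ and $n\ge2$ has a rate slower than $N^{-1/(4n-4)}$. The first example below attains it.

## V. Examples of challenging problems

### A. No margins in $n$ dimensions

For $n\ge2$, let $A$ be the upper Jordan block with eigenvalue $2$, and let
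$$B=\theta e_n,\quad C=e_1^\top,\quad Q=\Sigma_w=cc^\top,\quad c_k=\tbinom{n-1}{k-1},\quad R=\Sigma_v=\sigma.$$
Take $\Theta=[1/2,3/2]$ and $\theta^\star=1$. For $n=2$ this is the version of Doyle's example studied in [1]. The episodes have length $n+1$, with $x_0\sim\mathcal N(0,I)$ and standard white input.

**Proposition 2.** *For all sufficiently small $\sigma\ge0$ and all sufficiently large $N$,*
$$\mathcal M_N(\theta^\star)\asymp\min\Big\{\frac{\sigma^{-2+1/(2n-2)}}{N},\;N^{-1/(4n-4)}\Big\}.$$
*For $\sigma>0$, the certainty-equivalent controller $K_{\hat\theta}$ destabilizes $\theta^\star$ whenever $\hat\theta\in\Theta$ satisfies $(-1)^n(1-\hat\theta)\ge C_1\sigma$. The thresholds and constants, including $C_1$, depend only on $n$.*

The proof is in Appendix A. For $n=2$, accuracy $\delta$ requires $N\asymp\min\{\sigma^{-3/2}/\delta,\;\delta^{-4}\}$ episodes. The first term is the one found in [1], and the second shows that the sample complexity stays bounded as $\sigma\to0$.

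Certainty equivalence does not attain the second term. If $N\to\infty$ with $N\sigma^2\to0$, and $\sqrt N(\hat\theta-1)$ has a nondegenerate centered normal limit, then it destabilizes the plant with probability at least $1/2-o(1)$.

### B. The sampled double integrator

Slow rates also occur for a point mass with exact position measurements and a minimum-variance objective:
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2+\theta\\1\end{bmatrix},\quad B_w=\begin{bmatrix}1/2&0\\1&0\end{bmatrix},\quad C=[1\;\;0].$$
Let $Q=C^\top C$, $R=\Sigma_v=0$ and $\theta^\star=0$. The parameter is the timing of the control impulse within the sampling period.

Here $G=(z+1)/(2(z-1)^2)$. Both $s_c$ and $s_o$ have a simple zero at $z=-1$ and no other, so $\kappa=2$. The closed loop from the disturbance to $y$ is $G+G^2KS_K$. Both inner factors in Lemma 3 are unit delays, so the optimal closed loop keeps only the first two Markov parameters of $G$. It equals $(z+3)/(2z^2)$, which does not vanish at $-1$. Hence $K_{\theta^\star}S$ has a double pole there. Since $\dot G=1/(z-1)$, Theorem 3 gives the minimax rate $N^{-1/4}$ under any regular experiment.

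### C. Short versus long experiments

So far the episode length was fixed and the constants depended on the dimension. We now remove both restrictions for one family. Let $m\ge2$, $q=z^{-1}$ and $\rho=1-1/m$, and consider
$$y=h(q)e+\theta qu,\qquad h(q)=\Big(\frac{1-q}{1-\rho q}\Big)^m,\qquad J=\mathbb E\big[(u_{t-1}-e_{t-2})^2+u_t^2\big].\tag{3}$$
The disturbance $e$ is standard white Gaussian noise, seen through a high-pass sensor. The unknown $\theta\in[-1,1]$ is the leakage from the actuator into that sensor.

This is an LQG problem with $R=1$, $\Sigma_v=0$ and $m+4$ states: $e_t,e_{t-1},e_{t-2},u_{t-1}$ and the states of $h$. It is well scaled. Indeed, $h(q)=\rho^{-m/2}\mathfrak b(\sqrt\rho\,q)^m$ for the all-pass function $\mathfrak b(w)=(\sqrt\rho-w)/(1-\sqrt\rho\,w)$, and $\rho^{-m/2}\le2$. An orthogonal realization of $\mathfrak b^m$ gives matrices of norm $O(1)$ with $\|A^t\|=O(e^{-t/(2m)})$. The optimal cost is $1/2$, and the zero controller costs $1$.

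The learner runs $N$ episodes of length $T$, each starting from rest. It may use any randomized, nonlinear, adaptive input with expected total energy at most $NT$. Let $\mathcal M_{N,T}$ be the infimum of the excess costs that it can guarantee with probability $3/4$ for every $\theta$.

**Theorem 4.** *For all $m\ge2$, $N\ge1$ and $T\ge2$, with absolute constants,*
$$\mathcal M_{N,T}\asymp\frac{(NT)^{-1/(2m)}}{1+T/m^2}.$$

The proof is in Appendix B. The plant has time constant $O(m)$. Even so, with episodes of length $T\le m^2$, accuracy $\delta$ requires $NT\ge(c/\delta)^{2m}$ samples for an absolute $c>0$. This is exponential in the state dimension at a fixed accuracy. A single episode of length $O(m^2/\delta)$ achieves the same accuracy.

## VI. Proofs of the Main Results

All lower bounds use the following form of Le Cam's method. Call two instances *$\delta$-separated* if no controller has excess cost at most $\delta$ on both.

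**Lemma 1.** *Suppose that two instances are $\delta$-separated and that their data laws have Kullback–Leibler divergence at most $1/8$. Then on one of them, any given algorithm has excess cost above $\delta$ with probability at least $3/8$. Under Assumption 2, the divergence condition holds whenever $\|\theta_0-\theta_1\|\le c_0N^{-1/2}$, for a constant $c_0\le1$.*

*Proof.* The two success events are disjoint. By Pinsker's inequality their probabilities sum to at most $5/4$. Under Assumption 2, the divergence is $\lesssim N\|\Gamma(\theta_0)-\Gamma(\theta_1)\|_F^2$. ∎

### A. Review of Youla parameterization

Fix $\theta$ and gains $F,L$ from Assumption 1. Put $R_F=(zI-A-BF)^{-1}$ and $R_L=(zI-A+LC)^{-1}$. Connect the system
$$\hat x_{t+1}=A\hat x_t+Bu_t+Lr_t,\qquad r_t=y_t-C\hat x_t,\qquad u_t=F\hat x_t+v_t$$
to the plant $\theta'$, where $\|\theta'-\theta\|\le\varepsilon$. Let $(T'_{ij})$ be the blocks of the resulting map $(d,v)\mapsto(\zeta,r)$. We drop the prime when $\theta'=\theta$. Then $T_{22}=0$,
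$$T_{12}=(C_\zeta+D_\zeta F)R_FB+D_\zeta,\qquad T_{21}=CR_L(B_d-LD_d)+D_d,$$
and the Markov parameters of $T_{11}$ decay geometrically, uniformly in $\theta$. A Neumann series for the resolvent gives a constant $\varepsilon_0\le1$ such that, for $\varepsilon\le\varepsilon_0$, each $T_{ij}'$ is stable and
$$\|T'_{ij}-T_{ij}\|_\infty\lesssim\varepsilon.\tag{4}$$

We use the standard Youla and dual Youla parameterizations [20] in the following form. Setting $v=Yr$ gives a bijection between strictly proper $Y$ and strictly proper $K$. The controller stabilizes $\theta'$ if and only if $Y'=Y(I-T'_{22}Y)^{-1}\in\mathcal Y$. Every element of $\mathcal Y$ arises in this way, and
$$J(K,\theta')=\|T'_{11}+T'_{12}Y'T'_{21}\|_2^2.\tag{5}$$

Let $M=I+FR_FB$ and $\tilde M=I-CR_LL$. Then $r=\tilde M(y-Gu)$ and $u=Mv+FR_FLr$. At $\theta$ it follows that
$$KS_K=(FR_FL+MY)\tilde M,\quad S_K=(I+CR_FL+CR_FBY)\tilde M,\quad\dot T_{22}=\tilde M\dot GM,\tag{6}$$
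where the dot differentiates the plant $\theta'$. Also $T_{12}=P_{12}M$ and $T_{21}=\tilde MP_{21}$, where $P_{12}:u\mapsto\zeta$ and $P_{21}:d\mapsto y$ are the open-loop maps.

### B. Technical results

Write $\tau_c=\sigma_{\min}(T_{12})$, $\tau_o=\sigma_{\min}(T_{21})$ and $\tau=\tau_c\tau_o$. All three are $\lesssim1$.

**Lemma 2.** *On the unit circle, $\tau_c\asymp s_c$ and $\tau_o\asymp s_o$. Moreover, $\sigma_{\min}(P_{12})\ge s_c$ and $\sigma_{\min}(P_{21})\ge s_o$ away from the eigenvalues of $A$.*

*Proof.* We have
$$\begin{bmatrix}zI-A&-B\\C_\zeta&D_\zeta\end{bmatrix}\begin{bmatrix}R_F&R_FB\\FR_F&M\end{bmatrix}=\begin{bmatrix}I&0\\(C_\zeta+D_\zeta F)R_F&I\end{bmatrix}\begin{bmatrix}I&0\\0&T_{12}\end{bmatrix}.$$
The second matrix has inverse $\left[\begin{smallmatrix}zI-A&-B\\-F&I\end{smallmatrix}\right]$. So the second and third matrices are bounded and have bounded inverses, which gives $s_c\asymp\min\{1,\tau_c\}\asymp\tau_c$. Applying the first matrix to $((zI-A)^{-1}Bu,\,u)$ gives $\|P_{12}u\|\ge s_c\|u\|$. The other claims follow by transposition. ∎

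Suppose now that $s\not\equiv0$. Take inner–outer factorizations [21]
$$T_{12}=U_{\rm in}U_{\rm out},\qquad T_{21}=V_{\rm out}V_{\rm in}.$$
All factors are stable. On the circle, $U_{\rm in}^*U_{\rm in}=I$ and $V_{\rm in}V_{\rm in}^*=I$. The outer factors are square and invertible in $1<|z|\le\infty$. Let $X$ consist of the terms $z^{-k}$, $k\ge1$, in the Fourier series of $U_{\rm in}^*T_{11}V_{\rm in}^*$. Set
$$Y_\star=-U_{\rm out}^{-1}XV_{\rm out}^{-1},\qquad Z_\star=T_{11}-U_{\rm in}XV_{\rm in},$$
and let $K_\theta$ be the controller with parameter $Y_\star$.

**Lemma 3 (Performance difference).** *We have $Z_\star\perp T_{12}\mathcal YT_{21}$. For every stabilizing $K$,*
$$\mathcal E(K,\theta)=\|U_{\rm out}YV_{\rm out}+X\|_2^2=\|P_{12}(KS_K-K_\theta S)P_{21}\|_2^2.\tag{7}$$
*Moreover, $\|X\|_\infty\lesssim1$ and $\|Z_\star\|_\infty\lesssim1$. On the circle,*
$$\|Y_\star\|\lesssim1/\tau,\quad\|T_{12}Y_\star\|\lesssim1/\tau_o,\quad\|Y_\star T_{21}\|\lesssim1/\tau_c,\quad\|S\|\lesssim1/s.\tag{8}$$

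*Proof.* The series of $U_{\rm in}^*Z_\star V_{\rm in}^*$ has no terms $z^{-k}$ with $k\ge1$. Hence $Z_\star\perp U_{\rm in}\mathcal YV_{\rm in}$, and (5) gives
$$J(K,\theta)=\|Z_\star\|_2^2+\|U_{\rm out}YV_{\rm out}+X\|_2^2.$$
Let $z_i$ be the poles of $Y_\star$ on the circle, with multiplicity. For $0<a<1$, take $Y=Y_\star\prod_i(z-z_i)/(z-az_i)\in\mathcal Y$. As $a\uparrow1$, the last term tends to zero by dominated convergence. This proves the first equality in (7), and (6) gives the second.

The coefficient of $z^{-k}$ in $X$ involves only the Markov parameters $T_{11}[i]$ with $i\ge k$. Its norm is therefore at most $\sum_{i\ge k}\|T_{11}[i]\|$. Summing over $k$ gives $\|X\|_\infty\lesssim1$. The remaining bounds follow from $\|U_{\rm out}^{-1}\|=1/\tau_c$, $\|V_{\rm out}^{-1}\|=1/\tau_o$, and (6). ∎

The next lemma constructs the notch filter.

**Lemma 4 (Filter).** *Let $U$ (tall, with $d_u$ columns) and $V$ (wide, with $d_y$ rows) be stable and of order at most $2n$. Let $\varrho=\sigma_{\min}(U)\sigma_{\min}(V)$ and $\lambda>0$. There is a stable scalar $f$ with*
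$$|f|\le\min\{1,\varrho/\lambda\}\ \text{on the circle},\qquad\|1-f\|_2^2\lesssim\int\min\{1,\lambda^2/\varrho^2\}.$$

*Proof.* If $\varrho\equiv0$, take $f=0$. Otherwise let
$$g=\lambda^2\operatorname{tr}[(U^*U)^{-1}]\operatorname{tr}[(VV^*)^{-1}].$$
On the circle this is a rational function whose degree is bounded in terms of the dimensions, and $\lambda^2/\varrho^2\le g\le d_ud_y\lambda^2/\varrho^2$. Let $\Omega=\{g>1\}$, with normalized measure $|\Omega|$. If $|\Omega|>1/2$, again take $f=0$.

Otherwise let $f$ be the outer spectral factor with $|f|^2=1/(1+g)$ and $f(\infty)>0$. Since $\|f\|_2\le1$,
$$\|1-f\|_2^2\le2(1-f(\infty))\le-2\log f(\infty)=\int\log(1+g).\tag{9}$$
We have $\log(1+g)\le\min\{1,g\}+\log_+g$. It thus remains to show that $\int\log_+g\lesssim|\Omega|$.

The mean oscillation of $\log|z-a|$ over arcs is bounded uniformly in $a\in\mathbb C$. Indeed, up to an additive constant it is the conjugate function of a function bounded by $\pi/2$ [18, Ch. VI]. So $\log g$, and hence $\log_+g$, has mean oscillation $\lesssim1$.

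Up to a null set, $\Omega$ is covered by the maximal dyadic arcs $I$ in which it has density above $1/2$. On the parent of such an arc, $\log_+g$ vanishes on at least half the length. Its mean there is therefore at most twice its mean oscillation. Thus $\int\log_+g\lesssim\sum_I|I|\le2|\Omega|$. ∎

### C. Proof of Theorem 1

The main step is deterministic.

**Proposition 3 (Robust synthesis).** *For each $\theta\in\Theta$ and $0<\varepsilon\le\varepsilon_0$, there is a controller $K_{\theta,\varepsilon}$ such that $\mathcal E(K_{\theta,\varepsilon},\theta')\lesssim\Phi(\theta,\varepsilon)$ whenever $\|\theta'-\theta\|\le\varepsilon$.*

*Proof.* Write $\Phi=\Phi(\theta,\varepsilon)$. If $s\equiv0$, then $\Phi=1$ and $Y=0$ suffices. Otherwise put $\gamma=\varepsilon/\tau$ and $\bar\gamma=\min\{1,\gamma\}$. Lemma 2 gives $\|\bar\gamma\|_2^2\asymp\Phi$. Note that $\varepsilon$, $\varepsilon/\tau_c$ and $\varepsilon/\tau_o$ are all $\lesssim\gamma$.

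Apply Lemma 4 to $(T_{12},T_{21})$ with $\lambda=\Lambda\varepsilon$, for a constant $\Lambda\ge1$. Let $K_{\theta,\varepsilon}$ have parameter
$$Y=fY_\star.$$
Then $|f|\gamma\le\bar\gamma$ and $\|1-f\|_2^2\lesssim\Phi$.

**Step 1: stability.** By (8), $\|Y\|$ is at most a constant times $1/(\Lambda\varepsilon)$ on the circle. Since $Y$ has no poles outside the circle, $Y\in\mathcal Y$. By (4), we can fix $\Lambda$ so that $\|T'_{22}\|_\infty\|Y\|_\infty\le1/2$. Then $Y'\in\mathcal Y$.

**Step 2: the closed loop $Z'=T'_{11}+T'_{12}Y'T'_{21}$ is close to $Z_\star$.** We have $Y'-Y=YT'_{22}(I-YT'_{22})^{-1}Y$. By (4) and (8), pointwise on the circle,
$$\|T'_{12}(Y'-Y)T'_{21}\|\lesssim\varepsilon|f|^2\Big(\frac1{\tau_o}+\gamma\Big)\Big(\frac1{\tau_c}+\gamma\Big)\lesssim|f|^2(\gamma+\gamma^2)\lesssim\bar\gamma,$$
$$\|T'_{12}YT'_{21}-T_{12}YT_{21}\|\lesssim|f|\Big(\frac\varepsilon{\tau_c}+\frac\varepsilon{\tau_o}+\varepsilon\gamma\Big)\lesssim\bar\gamma.$$
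Also $\|T'_{11}-T_{11}\|\lesssim\varepsilon\lesssim\bar\gamma$, and
$$T_{11}+T_{12}YT_{21}-Z_\star=(1-f)U_{\rm in}XV_{\rm in}.$$
Together these give $\|Z'-Z_\star\|_2\lesssim\sqrt\Phi$.

**Step 3: $Z_\star$ nearly satisfies the optimality condition of $\theta'$.** Take any $Y_1\in\mathcal Y$, and let $W'=T'_{12}Y_1T'_{21}$ and $W=T_{12}Y_1T_{21}$. Define $\tau'_c,\tau'_o,\tau'$ from the primed blocks. Where $\tau'>0$,
$$\|Y_1T'_{21}\|\le\|W'\|/\tau'_c,\qquad\|T'_{12}Y_1\|\le\|W'\|/\tau'_o,\qquad\|Y_1\|\le\|W'\|/\tau'.$$
With (4), this gives $\tau'\|W-W'\|\lesssim\varepsilon\|W'\|$.

Let $f'$ be the filter for $(T'_{12},T'_{21})$ with $\lambda=\varepsilon$. Since $|\tau'-\tau|\lesssim\varepsilon$, we have $\min\{1,\varepsilon/\tau'\}\asymp\bar\gamma$. Therefore
$$|f'|\,\|W-W'\|\lesssim\bar\gamma\|W'\|,\qquad\|1-f'\|_2^2\lesssim\Phi.$$
As $f'Y_1\in\mathcal Y$, Lemma 3 gives $\langle Z_\star,f'W\rangle=0$. Using $\|Z_\star\|_\infty\lesssim1$ and Cauchy–Schwarz,
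$$|\langle Z_\star,W'\rangle|=\big|\langle Z_\star,(1-f')W'+f'(W'-W)\rangle\big|\lesssim\sqrt\Phi\,\|W'\|_2.$$

**Step 4: conclusion.** Steps 2 and 3 give $|\langle Z',W'\rangle|\lesssim\sqrt\Phi\,\|W'\|_2$ for every $W'\in T'_{12}\mathcal YT'_{21}$. By (5),
$$\mathcal E(K_{\theta,\varepsilon},\theta')=\sup_{W'}\big(-2\langle Z',W'\rangle-\|W'\|_2^2\big)\lesssim\Phi.\qquad∎\tag{10}$$

To prove Theorem 1, let $\hat\Gamma$ be the empirical second moment of the records. Let $\hat\theta$ minimize $\|\Gamma(\cdot)-\hat\Gamma\|_F$ over $\Theta$. By Assumption 2 and Bernstein's inequality, with probability at least $1-p$,
$$\|\hat\theta-\theta\|\le2b\|\hat\Gamma-\Gamma(\theta)\|_F\le\varepsilon,$$
where $\varepsilon$ is a constant multiple of $\sqrt{\log(1/p)/N}$. For $C_0$ large enough, $\varepsilon\le\varepsilon_0$. The algorithm returns $K_{\hat\theta,\varepsilon}$. Proposition 3 and (1) give
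$$\mathcal E(K_{\hat\theta,\varepsilon},\theta)\lesssim\Phi(\hat\theta,\varepsilon)\lesssim\log(1/p)\,\Phi(\theta,N^{-1/2}).\qquad∎$$

### D. Proof of Theorem 2

We first prove a deterministic statement. If $\theta^\star$ is $\eta$-fragile and $0<\varepsilon\le1/2$, there is a matrix $E=\varepsilon e_ie_j^\top$ such that, for every $K$,
$$\mathcal E(K,\theta^\star)+\mathcal E\big(K(I-E)^{-1},\theta^\star\big)\gtrsim\Phi(\theta^\star,\varepsilon).\tag{11}$$

**Choice of $E$.** Let $\mathcal B=\{s\le\eta/2\}$. Since $s$ is Lipschitz and $\min s\le\eta/4$, this band has measure $\gtrsim1$. It contributes $\gtrsim\varepsilon^2$ to $\Phi$, while its complement contributes $\lesssim\varepsilon^2$. So $\mathcal B$ carries a constant fraction of $\Phi$.

Almost everywhere on $\mathcal B$ we have $\|S\|\ge2$. At each such point, some pair $(i,j)$ satisfies
$$\|(S-I)e_ie_j^\top S\|\ge\|S-I\|\,\|S\|/d_y\ge\|S\|^2/(2d_y).\tag{12}$$
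There are $d_y^2$ pairs. Fix one for which (12) holds on a subset $\mathcal B'\subseteq\mathcal B$ carrying a constant fraction of $\Phi$. This choice does not depend on $K$.

**Pointwise bound.** Let $K_0=K$ and $K_1=K(I-E)^{-1}$. We may assume that both stabilize $\theta^\star$. Write $S_k=S_{K_k}$. Since $K_1-K_0=K_1E$,
$$S_1-S_0=S_1G(K_1-K_0)S_0=(S_1-I)ES_0.$$
Let $\mu=\max_k\|S_k-S\|$. At points of $\mathcal B'$ where $\mu\le\|S\|$, this identity and (12) give
$$\frac{\varepsilon\|S\|^2}{2d_y}\le2\mu+\varepsilon\mu\big(2\|S\|+1+\mu\big)\le\mu\big(2+4\varepsilon\|S\|\big).$$
Hence $\mu\gtrsim\|S\|\min\{1,\varepsilon\|S\|\}$ throughout $\mathcal B'$. Since $s\|S\|\ge\eta$, we obtain $s\mu\gtrsim\min\{1,\varepsilon/s\}$.

Finally, $S_k-S=G(K_kS_k-K_{\theta^\star}S)$ and $\|G\|\le1/\eta$. By Lemma 2,
$$\|P_{12}(K_kS_k-K_{\theta^\star}S)P_{21}\|\ge\eta s\|S_k-S\|.$$
Squaring, integrating over $\mathcal B'$, and using (7) proves (11).

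**Statistical step.** Let $\theta_1$ be the instance whose measurement is multiplied by $(I-E)^{-1}$. Applying $K$ to $\theta_1$ is the same as applying $K_1$ to $\theta^\star$, so $\mathcal E(K,\theta_1)=\mathcal E(K_1,\theta^\star)$. Take $\varepsilon$ to be a small constant multiple of $N^{-1/2}$. Then (11), (1) and Lemma 1 give $\mathcal M_N(\theta^\star)\gtrsim\Phi(\theta^\star,N^{-1/2})$.

Theorem 1 and (1) give the reverse inequality. The second equivalence in the theorem holds because $\|S\|\lesssim1/s$ everywhere and $\|S\|\gtrsim1/s$ on $\mathcal B$. ∎

### E. Proof of Theorem 3

Use the Youla coordinates of $\theta^\star$. By Lemma 2, the pole orders of $U_{\rm out}^{-1}$ and $V_{\rm out}^{-1}$ at $z_0$ sum to $\kappa$. So the limit $Y_0=\lim_{z\to z_0}(1-z_0/z)^\kappa Y_\star(z)$ exists. By (6), the matrix $\Xi=\dot T_{22}(z_0)Y_0$ has trace $\ell$.

It follows that $\Xi$ has an eigenvalue $\beta\ne0$, with $\operatorname{Re}\beta\ne0$ if $\kappa=1$. We can then choose a sign $\varsigma$ and a number $w_0$ with $\operatorname{Re}w_0>0$ and $w_0^\kappa=\varsigma\beta$. The function $\det(I-\varsigma w^{-\kappa}\Xi)$ vanishes at $w_0$ but not identically. Fix a closed disc $\mathcal D$ about $w_0$, inside the open right half-plane, with no zero on its boundary.

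For $w\in\mathcal D$, put $z=z_0/(1-hw)$. For small $h$ we have $1-|z|^{-2}\gtrsim h$. Suppose that $\mathcal E(K,\theta^\star)\le ch$. By (7) and Cauchy–Schwarz on the Markov parameters,
$$\|(U_{\rm out}YV_{\rm out}+X)(z)\|\le\sqrt{\frac{ch}{1-|z|^{-2}}}\lesssim\sqrt c.$$
Hence $h^\kappa\|Y(z)-Y_\star(z)\|\lesssim\sqrt c$.

For the plant $\theta'=\theta^\star+\varsigma h^\kappa\xi$, we have $T'_{22}(z)=\varsigma h^\kappa(\dot T_{22}(z_0)+o(1))$. Therefore, as $h\to0$,
$$T'_{22}(z)Y(z)=\varsigma w^{-\kappa}\Xi+O(\sqrt c)+o(1),$$
uniformly in $w\in\mathcal D$ and in $K$. For small $c$ and $h$, Rouché's theorem gives a zero of $\det(I-T'_{22}Y)$ in $|z|>1$. Then $(I-T'_{22}Y)^{-1}=I+T'_{22}Y'$ is unstable, so $K$ does not stabilize $\theta'$. This proves part 1.

The two instances are thus $ch$-separated. Taking $h^\kappa\|\xi\|=c_0N^{-1/2}$ in Lemma 1 gives the lower bound in part 2. Theorem 1, (1) and (2) give the upper bound. ∎

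## VII. Conclusion

For fragile LQG problems, the cost of learning is a saturated integral of the sensitivity function. The rate $1/N$ describes this integral only once the statistical error falls below $\min s$. Before that point the rate can be as slow as $N^{-1/(4n-4)}$, certainty equivalence can destabilize the plant, and frequency-selective detuning is optimal.

The lower bounds concern linear time-invariant controllers and do not cover controllers that keep adapting after deployment. We have not determined the rate when the sensitivity peak is cancelled and Theorem 3 does not apply. The dependence on episode length is settled here only for the family (3). Theorem 4 shows that it can decide whether a problem is learnable with polynomially many samples.

## Appendix A: Proof of Proposition 2

**Assumptions.** The plant is controllable and observable throughout $\Theta$, so Assumption 1 holds. Each entry of $(y_0,u_0,y_1,u_1,\dots)$ has conditional variance at least $1$ given the earlier ones, because $Cc=1$. Also $\mathbb E[y_nu_0]=\theta$. Hence Assumption 2 holds, uniformly in $\sigma\le1$.

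**The integral.** Let $\alpha=(z-2)^n$. At $\theta^\star$ we have $G=1/\alpha$ and
$$c^\top(zI-A)^{-1}B=C(zI-A)^{-1}c=(z-1)^{n-1}/\alpha.$$
The resolvent of $A$ is bounded on the circle, so the identity in Lemma 2 can be used with $F=0$, and likewise with $L=0$. It gives $s\asymp\|P_{12}\|\,\|P_{21}\|\asymp\sigma+|z-1|^{2n-2}$. Therefore, for $\sigma,\varepsilon\le1$,
$$\Phi(\theta^\star,\varepsilon)\asymp\varepsilon^2(\sigma+\varepsilon)^{-2+1/(2n-2)}.\tag{13}$$
Theorem 1 now gives the upper bound.

**Fragility.** Let $\sigma>0$. Write the LQG controller as $\mu/\nu$, with $\nu$ monic of degree $n$ and $\deg\mu<n$. By the separation principle, $\alpha\nu-\mu=\chi_c\chi_o$, where $\chi_c$ and $\chi_o$ are the monic stable characteristic polynomials of the regulator and the filter. On the circle, the return-difference identity reads
$$\Psi|\chi_c|^2=\sigma|\alpha|^2+|z-1|^{2n-2}$$
for a constant $\Psi$. Jensen's formula gives $1\le\Psi\lesssim1$. It follows that $\chi_c\to z(z-1)^{n-1}$ as $\sigma\to0$. The same holds for $\chi_o$.

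The polynomials $\nu$ and $-\mu$ thus converge to the quotient and remainder of $z^2(z-1)^{2n-2}$ on division by $\alpha$. In the variable $t=z-2$, the remainder is the truncation of $(t+2)^2(t+1)^{2n-2}$ below degree $n$. Its value at $t=-1$ is $(-1)^{n-1}a_n$, where $a_n>0$ is the coefficient of $t^{n-1}$ in $(t+2)^2(t+1)^{2n-3}$. Since $\alpha(1)=(-1)^n$, we get $\nu(1)\to a_n$.

Consequently $|S|=|\alpha\nu/(\chi_c\chi_o)|\asymp1/s$ near $z=1$, uniformly for small $\sigma$. The instance is $\eta$-fragile, with $\eta$ depending only on $n$.

**Actuator gain.** Let $\theta=1/(1-\varepsilon)$, and let $Z$ be the closed-loop map of the controller $\theta K$ on $\theta^\star$. The closed-loop map of $K$ on $\theta$ is then $DZ$, with $D=\operatorname{diag}(I,1/\theta)$. For $W\in T_{12}\mathcal YT_{21}$, the variational formula in (10) gives
$$|\langle Z,W\rangle|\le|\langle DZ,DW\rangle|+2\varepsilon\|Z\|_2\|W\|_2\le\big(\mathcal E(K,\theta)^{1/2}+2\varepsilon\|Z\|_2\big)\|W\|_2.$$
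Since $\|Z\|_2^2\lesssim1+\mathcal E(\theta K,\theta^\star)$, for small $\varepsilon$ this yields $\mathcal E(\theta K,\theta^\star)\lesssim\mathcal E(K,\theta)+\varepsilon^2$. By (11),
$$\mathcal E(K,\theta^\star)+\mathcal E(K,\theta)+\varepsilon^2\gtrsim\Phi(\theta^\star,\varepsilon).$$
By (13), the term $\varepsilon^2$ can be dropped when $\sigma$ and $\varepsilon$ are small.

The cost of each stabilizing $K$ is continuous and nondecreasing in $\sigma$. Its infimum over $K$ therefore converges as $\sigma\downarrow0$ to the infimum at $\sigma=0$, and the inequality extends to that case. Lemma 1 gives the lower bound.

**Certainty equivalence.** The controller $\hat\theta K_{\hat\theta}=\mu/\nu$ is optimal for unit gain and $R=\sigma/\hat\theta^2$, so the limits above apply to it. On $\theta^\star$, the controller $K_{\hat\theta}$ has the monic closed-loop polynomial
$$\alpha\nu-\mu/\hat\theta=\big[\chi_c\chi_o-(1-\hat\theta)\alpha\nu\big]/\hat\theta.$$
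At $z=1$ we have $|\chi_c\chi_o|\lesssim\sigma$ and $\alpha\nu\to(-1)^na_n$. If $(-1)^n(1-\hat\theta)\ge C_1\sigma$ with $C_1$ large, the polynomial is negative at $1$. It then has a real root greater than $1$. ∎

## Appendix B: Proof of Theorem 4

The plant (3) is stable, so $K$ stabilizes it exactly when $Y=K/(1-\theta qK)\in\mathcal Y$. In that case $u=Yhe$. With $Z=2hY/q$,
$$J(K,\theta)=\|hY-q\|_2^2+\|hY\|_2^2=\tfrac12+\tfrac12\|Z-1\|_2^2.$$
Since $h$ is outer, the infimum is $1/2$, and $\mathcal E=\frac12\|Z-1\|_2^2$. We also use
$$\frac1h=\Big(1+\frac{q}{m(1-q)}\Big)^m,\qquad\frac1{|h|^2}=\Big(\rho+\frac1{m^2|1-q|^2}\Big)^m\ \text{ for }|q|=1.\tag{14}$$

**Separation.** We claim that $\theta_0=0$ and $\theta_1=\varepsilon\in(0,1]$ are $(\varepsilon^{1/m}/50)$-separated. Suppose that some $K$ has excess costs $\mathcal E_0,\mathcal E_1\le\varepsilon^{1/m}/50$ on them.

Let $\varphi(t)=t-1-\log t\ge0$. Write $Z_i|_{q=0}=1+x_i$, so that $|x_i|\le\|Z_i-1\|_2\le1/2$. Jensen's inequality $\int\log|Z_i|\ge\log(1+x_i)$ gives
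$$\int\varphi(|Z_i|^2)\le\|Z_i-1-x_i\|_2^2+\varphi\big((1+x_i)^2\big)\le3\|Z_i-1\|_2^2=6\mathcal E_i.$$
Here we used $\varphi((1+x)^2)\le3x^2$ for $|x|\le1/2$.

On the other hand, $1/Z_0-1/Z_1=\varepsilon q^2/(2h)$, so $\min_i|Z_i|\le4|h|/\varepsilon$ on the circle. Since $\varphi(t)\ge-1-\log t$, (14) gives, at $q=e^{-j\omega}$,
$$\sum_i\varphi(|Z_i|^2)\ge2\log_+\frac{\varepsilon}{7|h|}\ge2m\log_+\frac{(\varepsilon/7)^{1/m}}{m|\omega|}.$$
The right side has average $(2/\pi)(\varepsilon/7)^{1/m}$. Thus $\max_i\mathcal E_i\ge\varepsilon^{1/m}/(6\pi\sqrt7)>\varepsilon^{1/m}/50$, a contradiction.

**Information.** In each episode, $h^{-1}y=e+\theta h^{-1}qu$ is a causal, causally invertible function of $y$. The coefficients of $1/h$ are nonnegative. With $r=e^{-m/T}$, the first $T$ of them sum to at most
$$r^{-T}/h(r)\le\Lambda_T:=e^m(1+T/m^2)^m.$$
By the chain rule and Young's convolution inequality, the divergence between the two data laws is at most $\varepsilon^2\Lambda_T^2NT/2$, for every admissible input. Take $\varepsilon=1/(2\Lambda_T\sqrt{NT})$. Lemma 1 gives the lower bound.

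**Estimation.** Apply $u_t=1$ in every episode. For $0\le t\le T-2$, we have $(h^{-1}y)_{t+1}=\theta g_t+e_{t+1}$, where by (14)
$$g_t=\sum_{k=0}^m\binom mk\binom tk m^{-k}\ge\max\{1,t/m^2\}^m.$$
Hence $\sum_tg_t^2\ge(T/4)\max\{1,T/(4m^2)\}^{2m}$. By Chebyshev's inequality, the least-squares estimate satisfies, with probability at least $3/4$,
$$|\hat\theta-\theta|\le\varepsilon:=4(NT)^{-1/2}\max\{1,T/(4m^2)\}^{-m}.$$
It remains to achieve excess cost $O(a)$, where $a=\varepsilon^{1/m}$.

**Synthesis.** If $a>1/2$, take $K=0$. Otherwise let $f$ be the outer factor with $|f|^{-2}=1+\varepsilon^2/|h|^2$ that is positive at $q=0$. Set
$$\hat Y=qf/(2h),\qquad K=\hat Y/(1+\hat\theta q\hat Y).$$
Since $\varepsilon|\hat Y|\le1/2$, this controller stabilizes $\theta$, and $Z=f/(1-(\theta-\hat\theta)q\hat Y)$. Therefore $|Z-1|\le|1-f|+\varepsilon|f/h|$. By (9) and $x/(1+x)\le\log(1+x)$,
$$\mathcal E(K,\theta)\le2\int\log\big(1+\varepsilon^2/|h|^2\big).$$
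By (14), the integral is at most
$$(2a^2)^m+m\int\log\Big(1+\frac{2a^2}{m^2|1-q|^2}\Big)\le a+\sqrt2\,a.$$
The last step uses $\int\log(1+k^2/|1-q|^2)=2\operatorname{arsinh}(k/2)\le k$. Hence $\mathcal E(K,\theta)\le5a$, which proves the upper bound. ∎
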